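# EXISTENCE, UNIQUENESS AND LIPSCHITZ CONTINUITY OF METRIC PROJECTIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro proved that if a closed subset of a Hilbert space is $O(2)$-convex at a point, then near that point the metric projection exists, is unique and is Lipschitz continuous. For every order $1<m\le 2$, this paper determines the real Banach spaces of dimension at least two in which each of these three local conclusions holds for all closed $O(m)$-convex sets. Existence holds if and only if the space is reflexive and its norm is asymptotically uniformly convex of power type $m$. Uniqueness holds if and only if $m=2$ and the norm is 2-uniformly convex. All three conclusions hold if and only if, in addition, the metric projections onto lines are uniformly Lipschitz. In particular, existence holds in $\ell_p$, $1<p<\infty$, exactly when $p\le m$, and it holds in some spaces that have no equivalent uniformly convex norm.

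**Key words.** metric projection, nearly convex set, prox-regular set, asymptotic uniform convexity, contingent cone

**AMS subject classifications.** 41A50, 41A65, 46B20, 49J52

## 1. Introduction.

Throughout the paper $X$ is a real Banach space of dimension at least two, $S\subset X$ is nonempty and closed, and $1<m\le2$. We write $d_S(x)=\operatorname{dist}(x,S)$ and
$$\Pi_S(x)=\{z\in S:\|x-z\|=d_S(x)\}.$$
When $\Pi_S(x)$ consists of one point, that point is denoted by $P_S(x)$.

Shapiro [19, Thm. 2.2] showed that in a Hilbert space $P_S$ is well defined and Lipschitz near every point at which $S$ is $O(2)$-convex (see Definition 2.1). Poliquin, Rockafellar and Thibault [17] proved the converse and identified $O(2)$-convexity with prox-regularity; see also [5], [6], [7]. Thus in Hilbert spaces the hypothesis cannot be weakened while all three conclusions are kept. Extensions to uniformly convex spaces were obtained by Bernard, Thibault and Zlateva [4], Balashov and Repovš [3], and Ivanov [10], among others. The closest to our subject is [3]. There existence, uniqueness and $\frac12$-Hölder continuity of $P_S$ are derived from a quadratic bound on the distance from midpoints of chords to $S$, in spaces whose modulus of convexity is of second order.

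In this paper we separate the three conclusions and find, for each, a necessary and sufficient condition on the norm (Theorem 3.1). Existence turns out to be independent of uniform convexity. It is governed by the asymptotic modulus of convexity, and in suitable spaces it holds for orders $m<2$, where uniqueness always fails for some set. Lipschitz continuity is governed by the projections onto lines, and it does not require a 2-uniformly smooth norm. The sufficiency of 2-uniform convexity for existence and uniqueness is essentially contained in [3]. To our knowledge the existence theorem, the criterion for Lipschitz continuity and the three converses are new.

The closed ball with center $x$ and radius $r$ is denoted by $B(x,r)$. We say that $f\in X^*$ *norms* a unit vector $u$ if $\|f\|=f(u)=1$. The contingent cone $T_S(x)$ at $x\in S$ consists of the limits of sequences $v_k$ such that $x+t_kv_k\in S$ for some $t_k\to0^+$.

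We shall rely on the following results.

*Ekeland's principle* [2]. If $F:S\to[0,\infty)$ is continuous, $a\in S$ and $\epsilon>0$, then there is $z\in S$ with $F(z)\le F(a)$ that minimizes $F(\cdot)+\epsilon\|\cdot-z\|$ over $S$.

*Treiman's theorem* [21]. If $z\in S$ and $\operatorname{dist}(v,T_S(x))\to0$ as $x\to z$ in $S$, then $v$ belongs to the Clarke tangent cone to $S$ at $z$. That cone is convex and is contained in $T_S(z)$.

*James's theorem* [11]. On a nonreflexive Banach space some continuous linear functional does not attain its norm.

*The Bessaga–Pełczyński principle* [1]. A weakly null sequence of unit vectors has a basic subsequence with basis constant at most $2$. The coefficient functionals of this subsequence have norms at most $4$.

## 2. Nearly convex sets.

In this section we recall Shapiro's notions of near convexity and relate them to convex combinations of points of $S$.

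**DEFINITION 2.1** ([19]; see also [20]). The set $S$ is *$O(m)$-convex* at $x_0\in S$ if there are $K>0$ and a neighborhood $N$ of $x_0$ such that
$$\operatorname{dist}(y-x,T_S(x))\le K\|y-x\|^m\qquad\text{for all }x,y\in S\cap N.\tag{2.1}$$
It is *$o(m)$-convex* at $x_0$ if every $K>0$ admits such a neighborhood.

*Remarks.* These properties are unchanged when the norm is replaced by an equivalent one. They become weaker as $m$ decreases, and convex sets have all of them. For Hilbert spaces and $m=2$, the estimates of this section belong to the standard theory of prox-regular sets [6].

We begin with an optimality condition. Let $y\in X$ and $\epsilon\ge0$, and let $z\in S$ minimize $\|y-\cdot\|+\epsilon\|\cdot-z\|$ over $S$. If $z+t_kv_k\in S$ with $0<t_k\le1$, then
$$\|y-z\|\le(1-t_k)\|y-z\|+t_k\|y-z-v_k\|+\epsilon t_k\|v_k\|.$$
Cancelling $t_k$ and passing to the limit gives
$$\|y-z\|\le\|y-z-v\|+\epsilon\|v\|\qquad\text{for all }v\in T_S(z).\tag{2.2}$$

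**LEMMA 2.1.** *Suppose that (2.1) holds with $N=B(x_0,4\rho)$. Let $A\subset S\cap B(x_0,\rho)$, let $y$ lie in the closed convex hull of $A$, and put $R=\sup_{a\in A}\|a-y\|$. Then*
$$d_S(y)\le K(2R)^m.\tag{2.3}$$

*Proof.* We first show that $T_S(z)$ is convex if $z\in S$ and $\|z-x_0\|<4\rho$. Let $z_k=z+t_kv_k\in S$, with $t_k\to0^+$ and $v_k\to v$. For large $k$ and for $x\in S$ near $z$, (2.1) gives
$$\operatorname{dist}(v,T_S(x))\le\|v-t_k^{-1}(z_k-x)\|+Kt_k^{-1}\|z_k-x\|^m.$$
As $x\to z$, the right-hand side tends to $\|v-v_k\|+Kt_k^{m-1}\|v_k\|^m$, which is arbitrarily small for large $k$. By Treiman's theorem $T_S(z)$ equals the Clarke tangent cone, and so it is convex.

Both sides of (2.3) are continuous in $y$, so we may assume that $y$ is a convex combination of points of $A$. Let $0<\epsilon<1$. Ekeland's principle provides $z\in S$ with $\|z-y\|\le R\le2\rho$ for which (2.2) holds. Then $\|z-x_0\|\le3\rho$, and $\|a-z\|\le2R$ for all $a\in A$. By (2.1) and the convexity of $T_S(z)$,
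$$\operatorname{dist}(y-z,T_S(z))\le K(2R)^m.$$
Inequality (2.2) implies $(1-\epsilon)\|y-z\|\le(1+\epsilon)\|y-z-v\|$ for all $v\in T_S(z)$. Hence $(1-\epsilon)d_S(y)\le(1+\epsilon)K(2R)^m$, and we let $\epsilon\to0$. □

For the converse direction it is enough to control midpoints, as is done in [3]. Denote by $\mu(S,N)$ the least $M\in[0,\infty]$ such that
$$d_S\big(\tfrac12(a+b)\big)\le M\|a-b\|^m\qquad\text{for all distinct }a,b\in S\cap N,$$
and put $\mu(S)=\mu(S,X)$.

**LEMMA 2.2.** *Let $x_0\in S$. If $\mu(S,B(x_0,\rho))$ is finite for some $\rho>0$, then $S$ is $O(m)$-convex at $x_0$. If it tends to zero as $\rho\to0$, then $S$ is $o(m)$-convex at $x_0$.*

*Proof.* Fix $q\in(\frac12,1)$ with $2q^m<1$. Suppose that $M>\mu(S,B(x_0,3\rho))$, and decrease $\rho$ so that $\frac12+M(2\rho)^{m-1}\le q$. Given $x,y\in S\cap B(x_0,\rho)$, put $y_0=y$ and choose successively $y_{k+1}\in S$ with
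$$\|y_{k+1}-\tfrac12(x+y_k)\|\le M\|y_k-x\|^m.$$
By induction $\|y_k-x\|\le q^k\|y-x\|$. Thus $y_k\in B(x_0,3\rho)$, and the choice is always possible. The vectors $v_k=2^k(y_k-x)$ satisfy
$$\|v_{k+1}-v_k\|\le2M(2q^m)^k\|y-x\|^m.$$
They therefore converge to some $v\in T_S(x)$. Since $v_0=y-x$, (2.1) holds on $B(x_0,\rho)$ with $K=2M/(1-2q^m)$. Both assertions follow. □

## 3. Existence, uniqueness and Lipschitz continuity of metric projections.

In this section we state the main result and prove that its conditions are sufficient. Three properties of the norm are involved.

**DEFINITION 3.1.** The space $X$ has *property $(A_m)$* if it is reflexive and there is $c\in(0,1]$ such that
$$\liminf_{k\to\infty}\|u+h_k\|\ge1+ct^m\tag{3.1}$$
whenever $\|u\|=1$, $0<t\le1$, $h_k\to0$ weakly and $\|h_k\|\ge t$ for all $k$.

Inequality (3.1) is the sequential form of asymptotic uniform convexity of power type $m$; see Milman [16] and [12]. It is vacuous in finite dimensions.

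**DEFINITION 3.2.** The space $X$ is *2-uniformly convex* if there is $c\in(0,1]$ such that
$$\|\tfrac12(a+b)\|\le1-c\|a-b\|^2\qquad\text{for all }a,b\in B(0,1).\tag{3.2}$$

**DEFINITION 3.3.** For strictly convex $X$, we denote by $\lambda(X)\in[1,\infty]$ the supremum of the Lipschitz constants of $P_L$ over all lines $L\subset X$.

**THEOREM 3.1.** *Let $\dim X\ge2$ and $1<m\le2$. Consider the following statements, each of which is required for every closed $S\subset X$ and every $x_0\in S$ at which $S$ is $O(m)$-convex.*

(E) *$\Pi_S(x)$ is nonempty for all $x$ in a neighborhood of $x_0$.*

(U) *$\Pi_S(x)$ has at most one element for all $x$ in a neighborhood of $x_0$.*

(L) *$P_S$ is well defined and Lipschitz continuous on a neighborhood of $x_0$.*

*Then*

(a) (E) *holds if and only if $X$ has property $(A_m)$;*

(b) (U) *holds if and only if $m=2$ and $X$ is 2-uniformly convex;*

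(c) (L) *holds if and only if $m=2$, $X$ is 2-uniformly convex and $\lambda(X)<\infty$.*

*The same equivalences are valid with $o(m)$-convexity in place of $O(m)$-convexity.*

Necessity is proved in §4. We prove sufficiency in a form that also covers points far from $S$. Call $x_0\in S$ a *strong nearest point* to $\bar x$ if every sequence $z_k\in S$ with $\|\bar x-z_k\|\to d_S(\bar x)$ converges to $x_0$. We shall assume that

(H) either $\bar x=x_0$ and $S$ is $O(m)$-convex at $x_0$, or $x_0$ is a strong nearest point to $\bar x$ and $S$ is $o(m)$-convex at $x_0$.

The quadratic growth condition of [19, Thm. 2.3] implies that $x_0$ is a strong nearest point. So the next two theorems extend that result as well.

Assumption (H) is used as follows. For every $\gamma>0$ there are $K,\rho,\epsilon>0$ such that (2.1) holds on $B(x_0,4\rho)$ and, for all $x\in B(\bar x,\epsilon)$,
$$Kd_S(x)^{m-1}\le\gamma,\qquad\{z\in S:\|x-z\|\le d_S(x)+\epsilon\}\subset B(x_0,\rho).\tag{3.3}$$
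Indeed, the inequality is achieved by taking $\epsilon$ small in the first case of (H), and $K$ small in the second. The inclusion holds for small $\epsilon$ because the points $z$ in question satisfy $\|\bar x-z\|\le d_S(\bar x)+3\epsilon$.

**THEOREM 3.2.** *Suppose that $X$ has property $(A_m)$ and that* (H) *holds. Then for every $x$ in a neighborhood of $\bar x$, each sequence $z_k\in S$ with $\|x-z_k\|\to d_S(x)$ has a norm convergent subsequence. In particular, $\Pi_S(x)$ is nonempty and compact.*

*Proof.* Arrange (3.3) with $\gamma<2^{-2m-1}c$, and let $x\in B(\bar x,\epsilon)$. We may assume that $d=d_S(x)$ is positive. Passing to a subsequence, we have $z_k\in B(x_0,\rho)$, $z_k\to z$ weakly, and $\|z_k-z\|\to t$. Put $s=\|x-z\|$. Then $s\le d$ and $t\le2d$. We must show that $t=0$.

The point $z$ lies in the closed convex hull of every tail of the sequence. Lemma 2.1 therefore gives
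$$d-s\le d_S(z)\le K(2t)^m.\tag{3.4}$$
Suppose that $t>0$, and put $\theta=t/(2d)\in(0,1]$. We claim that
$$d-s\ge\tfrac12cd\,\theta^m.\tag{3.5}$$
This is clear if $s\le d/2$. If $s>d/2$, put $u=(z-x)/s$ and $h_k=(z_k-z)/s$. Then $\|h_k\|\to t/s>\theta$ and $\|u+h_k\|\to d/s$. By (3.1), $d/s\ge1+c\theta^m$, which implies (3.5).

Together (3.4) and (3.5) yield $Kd^{m-1}\ge2^{-2m-1}c$, contrary to (3.3). □

*Remark.* Weak limits of minimizing sequences are a classical tool in spaces with the Kadec–Klee property. For an arbitrary closed set in a reflexive space of this kind, nearest points exist on a dense $G_\delta$ set (Lau [13]). Here the comparison of the rates (3.4) and (3.5) gives existence on a whole neighborhood.

**THEOREM 3.3.** *Suppose that $X$ is 2-uniformly convex and that* (H) *holds with $m=2$. Then $P_S$ is well defined on a neighborhood of $\bar x$. If $\lambda(X)<\infty$, then for every $\lambda>\lambda(X)$ the mapping $P_S$ is Lipschitz with constant $\lambda$ on a neighborhood of $\bar x$.*

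*Proof.* We first verify $(A_2)$. A uniformly convex space is reflexive. Let $u,t,h_k$ be as in Definition 3.1, and let $R=\liminf\|u+h_k\|$, so that $R\ge1$. For $R'>R$, (3.2) gives $\|u+h_k/2\|\le R'-ct^2/R'$ for infinitely many $k$. By weak lower semicontinuity of the norm, $R-1\ge ct^2/R$. Hence $R-1\ge ct^2/2$, the case $R\ge2$ being trivial. Existence now follows from Theorem 3.2.

Arrange (3.3) with $\gamma<c$, where $c$ is the constant in (3.2). Let $x,x'\in B(\bar x,\epsilon)$, $z\in\Pi_S(x)$ and $z'\in\Pi_S(x')$, and suppose that $w=z'-z\ne0$. Consider the line $L=z+\mathbb Rw$, and write
$$P_L(x)=z+sw,\qquad P_L(x')=z+s'w.$$
Put $d=d_S(x)$. By (2.2) with zero penalty, $\|x-z-v\|\ge d$ for all $v\in T_S(z)$. Since $T_S(z)$ is a cone, (2.1) implies
$$\|x-z-\tau w\|\ge d-\tau K\|w\|^2\qquad\text{for all }\tau\ge0.\tag{3.6}$$

If $s>0$, then $d>0$, and both $x-z$ and $x-z-sw$ have norm at most $d$. Hence by (3.2),
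$$\|x-z-\tfrac s2w\|\le d-cs^2\|w\|^2/d.$$
Comparison with (3.6) gives $s\le Kd/(2c)\le\gamma/(2c)$. This bound also holds if $s\le0$. Interchanging the two points, we obtain $1-s'\le\gamma/(2c)$. Consequently
$$(1-\gamma/c)\,\|z'-z\|\le(s'-s)\|w\|\le\|P_L(x')-P_L(x)\|.\tag{3.7}$$
For $x=x'$ this is impossible, which proves uniqueness. In general (3.7) shows that $P_S$ has Lipschitz constant at most $\lambda(X)/(1-\gamma/c)$ near $\bar x$, and $\gamma$ can be taken arbitrarily small. □

Lines are convex sets, and projections onto lines through the origin are homogeneous. So the bound $\lambda(X)$ in Theorem 3.3 cannot be lowered.

## 4. Necessity of the conditions.

The following result completes the proof of Theorem 3.1.

**THEOREM 4.1.** *In each of the following cases there is a closed set $S\subset X$ which is $o(m)$-convex at $0\in S$ and has the stated property.*

(a) *If $X$ does not have property $(A_m)$, then $\Pi_S(x)$ is empty for some $x$ arbitrarily close to $0$.*

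(b) *If $m<2$ or $X$ is not 2-uniformly convex, then $\Pi_S(x)$ has at least two elements for some $x$ arbitrarily close to $0$.*

(c) *If $m=2$, $X$ is 2-uniformly convex and $\lambda(X)=\infty$, then $P_S$ is not Lipschitz on any neighborhood of $0$.*

The failure of each condition produces a sequence of small sets with badly behaved projections. Their normal directions need not converge, and their sizes cannot be prescribed, yet they have to be placed in one nearly convex set. We achieve this by stringing them along a line. Two lemmas are needed.

Fix a $C^2$ function $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac18,\frac18]$ and vanishes outside $(-\frac14,\frac14)$. The letter $\kappa$ denotes constants that depend only on $\beta$.

Let $\eta>0$ and $\|v\|=1$. We call a closed set $Q\ni0$ a *perturbed cylinder of size $\eta$ and axis $v$* if it coincides outside $B(0,\eta)$ with a closed convex set $Z$ such that
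$$0\in Z=Z+\mathbb Rv\subset\mathbb Rv+B(0,\eta).$$

**LEMMA 4.2.** *Let $Q_n$ be perturbed cylinders of sizes $\eta_n\to0$ whose axes lie in one finite-dimensional subspace, and suppose that $\mu(Q_n)\to0$. Then, after passing to a subsequence, there are points $p_n\to0$ and a closed set $S$, $o(m)$-convex at $0\in S$, such that*
$$\Pi_S(p_n+x)=p_n+\Pi_{Q_n}(x)\qquad\text{whenever }\|x\|\le\eta_n.\tag{4.1}$$

*Proof.* We may assume that the axes $v_n$ converge to a unit vector $e$. Let $\varphi$ norm $e$, and put $e_n=v_n/\varphi(v_n)$ for large $n$. Set $s_n=4^{-n}$ and $p_n=s_ne$ for $n\ge1$. Passing to a further subsequence of the cylinders, we arrange that
$$\eta_n+\|e_n-e\|\le s_n^3.$$
Let $Z_n$ be the convex set associated with $Q_n$, and let $Y_n=Z_n\cap\ker\varphi$. Then $Y_n$ is closed and convex, $Z_n=\mathbb Re_n+Y_n$, and $0\in Y_n\subset B(0,3\eta_n)$.

Put $\chi_n(s)=\beta((s-s_n)/s_n)$ and
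$$G_n(s,y)=se+\chi_n(s)\big[(s-s_n)(e_n-e)+y\big],\qquad s\in\mathbb R,\ y\in Y_n.$$
We have
$$\varphi(G_n(s,y))=s,\qquad\|G_n(s,y)-se\|\le3s_n^3,\qquad\|\partial_s^2G_n(s,y)\|\le\kappa s_n.\tag{4.2}$$
The set $\Sigma_n=G_n(\mathbb R\times Y_n)$ is closed. Indeed, if $G_n(s^k,y^k)$ converges, then $s^k$ tends to some $s$, and either $\chi_n(s)\neq0$ and $y^k$ converges, or the limit is $se=G_n(s,0)$.

Let $a=G_n(\sigma,y_1)$ and $b=G_n(\tau,y_2)$. By convexity there is $y\in Y_n$ with
$$\chi_n(\sigma)y_1+\chi_n(\tau)y_2=(\chi_n(\sigma)+\chi_n(\tau))y.$$
Then $a+b=G_n(\sigma,y)+G_n(\tau,y)$. Comparing $\frac12(a+b)$ with $G_n(\frac12(\sigma+\tau),y)$, we obtain from (4.2) that
$$d_{\Sigma_n}\big(\tfrac12(a+b)\big)\le\kappa s_n|\sigma-\tau|^2\le\kappa s_n\|a-b\|^2.\tag{4.3}$$

Consider the slabs $W_n(\theta)=\{z:|\varphi(z)-s_n|\le\theta s_n\}$ and the balls $B_n=B(p_n,\eta_n)\subset W_n(\frac1{16})$. The slabs $W_n(\frac12)$ are pairwise disjoint. The set $\Sigma_n$ coincides with $\mathbb Re$ outside $W_n(\frac14)$ and with $p_n+Z_n$ on $W_n(\frac18)$.

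Define $S$ to be $p_n+Q_n$ on $B_n$, to be $\Sigma_n$ on $W_n(\frac14)\setminus B_n$, and to be $\mathbb Re$ outside all the slabs $W_n(\frac14)$. Then
$$S=p_n+Q_n\ \text{ on }W_n(\tfrac18),\qquad S=\Sigma_n\ \text{ on }W_n(\tfrac12)\setminus B_n.\tag{4.4}$$
Moreover,
$$\|z-\varphi(z)e\|\le3s_n^3\ \text{ if }z\in S\cap W_n(\tfrac14),\qquad d_S(se)\le4s_n^3\ \text{ if }se\in W_n(\tfrac14).\tag{4.5}$$
For the second estimate, note that $G_n(s,0)$ either belongs to $S$ or lies within $\eta_n$ of $p_n\in S$.

Near every point outside $\ker\varphi$, the set $S$ coincides with a closed set. By (4.5), its only possible limit point in $\ker\varphi$ is $0\in S$. So $S$ is closed. The sets $S$ and $p_n+Q_n$ both contain $p_n$ and coincide on $B(p_n,2\eta_n)\subset W_n(\frac18)$. This gives (4.1).

It remains to estimate midpoints. Let $\rho\le\frac12$, let $a,b\in S\cap B(0,\rho)$ be distinct, and put $z=\frac12(a+b)$ and $t=\|a-b\|\le1$. If none of $a,b,z$ lies in any slab $W_n(\frac14)$, then $z\in S$. Otherwise let $n$ be the least index such that $W_n(\frac14)$ contains one of these points. Then $s_n\le4\rho/3$.

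If $t\ge s_n/32$, then (4.5) gives
$$d_S(z)\le\|z-\varphi(z)e\|+d_S(\varphi(z)e)\le7s_n^3\le\kappa s_nt^2.$$

If $t<s_n/32$, then the ball $D=B(z,t)$ lies in $W_n(\frac12)$. Since $a\in S$ is at distance $t/2$ from $z$, the value $d_S(z)$ depends only on $S\cap D$. If $D$ meets $B_n$, then $D\subset W_n(\frac18)$, and (4.4) gives $d_S(z)\le\mu(Q_n)t^m$. If $D$ does not meet $B_n$, then (4.3) and (4.4) give $d_S(z)\le\kappa s_nt^2$.

In all cases $d_S(z)\le(\mu(Q_n)+\kappa s_n)t^m$, and $n\to\infty$ as $\rho\to0$. By Lemma 2.2, $S$ is $o(m)$-convex at $0$. □

**LEMMA 4.3.** *Let $0<\epsilon\le1$ and $0<t\le1$. Let $f$ norm a unit vector $u$, and let $v\in\ker f$ be a unit vector. Suppose that one of the following conditions holds.*

(i) *There is a unit vector $g_1\in\ker f$ with $\|u-tg_1\|\le1+\epsilon t^m$.*

(ii) *There is a weakly null sequence of unit vectors $g_k$ with $\limsup\|u-tg_k\|<1+\epsilon t^m$.*

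*Then there are a perturbed cylinder $Q$ of size $7\sqrt\epsilon$ and axis $v$, with $\mu(Q)\le\kappa\sqrt\epsilon$, and a point $x\in B(0,7\sqrt\epsilon)$ such that $\Pi_Q(x)$ has at least two elements in case* (i) *and is empty in case* (ii).

*Proof.* Let $\varphi$ norm $v$. In case (i) the index $k$ takes only the value $1$, and we let $g_1^*$ norm $g_1$.

In case (ii) we subtract from $g_k$ the vector $f(g_k)u$, then subtract a multiple of $v$ so as to land in $\ker\varphi$, and normalize. This changes the sequence by one that tends to zero in norm. After passing to a subsequence, we may therefore assume that $g_k\in\ker f\cap\ker\varphi$, that $\|u-tg_k\|\le1+\epsilon t^m$, and that $(g_k)$ is basic with constant at most $2$. Extend the coefficient functionals to $X$ by the Hahn–Banach theorem and compose them with $z\mapsto z-\varphi(z)v$. This gives functionals $g_k^*$ with
$$\|g_k^*\|\le8,\qquad g_k^*(v)=0,\qquad g_k^*(g_j)=\delta_{kj}.$$

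In both cases put
$$r=\sqrt\epsilon,\qquad\ell=rt,\qquad H=3\epsilon rt^m,\qquad x=(r+H)u.$$
Let $Z$ be the sum of $\mathbb Rv$ and the closed convex hull of $0$ and the points $\ell g_k$. It is a closed convex subset of $\ker f$, contained in $\mathbb Rv+B(0,\ell)$. Define
$$\psi_k(z)=\beta\big(\varphi(z-\ell g_k)/\ell\big)\,\beta\big(g_k^*(z-\ell g_k)/\ell\big),$$
$$V_k=\{z\in Z:|\varphi(z-\ell g_k)|\le\ell/4,\ |g_k^*(z-\ell g_k)|\le\ell/4\}.$$
Then $\psi_k(\ell g_k)=1$, $\psi_k$ vanishes on $Z\setminus V_k$, and $0\notin V_k\subset B(0,4\ell)$.

In case (ii) we have $g_k^*+g_j^*\le\ell$ on $Z$ for $k\ne j$. Thus $g_k^*\ge3\ell/4$ on $V_k$, while $g_k^*\le\ell/4$ on $V_j$. So the sets $V_k$ are at mutual distances at least $\ell/16$.

For numbers $\alpha_k\in[0,H]$ to be chosen, put $\psi=\sum_k\alpha_k\psi_k$ on $Z$ and
$$Q=\{z+\psi(z)u:z\in Z\}.$$
The function $\psi$ is continuous. The linear mapping $q\mapsto q-f(q)u$ has norm at most $2$ and sends $z+\psi(z)u$ to $z$. Hence $Q$ is closed. Since $0\in Q$ and $4\ell+H\le7r$, it is a perturbed cylinder of size $7r$ and axis $v$. Also $\|x\|\le4r$.

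For $a,b\in Z$ and each $k$,
$$\big|\psi_k(a)+\psi_k(b)-2\psi_k(\tfrac12(a+b))\big|\le\kappa\min\{1,\|a-b\|^2/\ell^2\}\le\kappa\|a-b\|^m/\ell^m.$$
The left-hand side is nonzero for at most three indices $k$. Therefore, with a larger $\kappa$,
$$\mu(Q)\le\kappa H\ell^{-m}=3\kappa\epsilon r^{1-m}\le3\kappa\sqrt\epsilon.$$

We now choose the heights $\alpha_k$. For $z\in Z$ we have $\|x-z\|\ge f(x-z)=r+H$, with equality at $z=0$. The function
$$D_k(\alpha)=\inf_{z\in V_k}\|x-z-\alpha\psi_k(z)u\|$$
is Lipschitz in $\alpha$, and $D_k(0)\ge r+H$. Taking $z=\ell g_k$ shows that
$$D_k(H)\le r\|u-tg_k\|\le r+H/3.$$
So on $[0,H]$ the function $D_k$ takes every value between $r+H/3$ and $r+H$.

In case (i) choose $\alpha_1$ with $D_1(\alpha_1)=r+H$. Then $d_Q(x)=r+H$. This distance is attained at $0$. Since $V_1$ is compact, it is also attained at a point $z+\psi(z)u$ with $z\in V_1$, and this point is not $0$.

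In case (ii) choose $\alpha_k$ with $D_k(\alpha_k)=r+H/2+H/(2k)$. Then $d_Q(x)=r+H/2$, while every point of $Q$ is at a greater distance from $x$. □

*Proof of Theorem 4.1.* Fix a two-dimensional subspace $E\subset X$. In every application of Lemma 4.3 we choose the unit vector $v$ in $E\cap\ker f$.

(a) If $X$ is not reflexive, take a functional $f$ that does not attain its norm. The convex set $S=\ker f$ has no nearest point to any $x\notin S$.

Suppose that $X$ is reflexive and that (3.1) fails for every $c$. Given $\epsilon\in(0,1]$, we find a unit vector $u$, a number $t\in(0,1]$ and a weakly null sequence $h_k$ such that $\|h_k\|\ge t$ and $\lim\|u+h_k\|<1+\epsilon t^m$. The vectors $g_k=-h_k/\|h_k\|$ are weakly null, and by convexity
$$\|u-tg_k\|\le\max\{1,\|u+h_k\|\}.$$
Thus condition (ii) of Lemma 4.3 holds. We apply that lemma with $\epsilon=1/n$, $n=1,2,\dots$, and then apply Lemma 4.2.

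(b) Suppose that no set with the stated property exists. By Lemmas 4.3(i) and 4.2 there is then $\epsilon\in(0,1]$ such that
$$\|u+h\|\ge1+\epsilon\|h\|^m\tag{4.6}$$
whenever $f$ norms the unit vector $u$, $h\in\ker f$ and $\|h\|\le1$. We show that this forces $m=2$ and (3.2).

Choose a Euclidean norm $|\cdot|$ on $E$, scaled so that $\|\cdot\|\le|\cdot|$ with equality at some unit vector $u$. Let $f$ norm $u$. For all $h\in E$ orthogonal to $u$,
$$1+f(h)\le\|u+h\|\le1+\tfrac12|h|^2.$$
Hence $f$ vanishes on such $h$. Letting $h\to0$ in (4.6) then shows that $m=2$.

The passage from (4.6) to (3.2) is known (compare [9]), and we include it for completeness. Let $a,b\in B(0,1)$, and put $y=\frac12(a+b)$, $\sigma=\|y\|$ and $t=\|a-b\|$. If $1-\sigma\ge t/4$, then $1-\sigma\ge t^2/8$. Otherwise $\sigma>\frac12$. Let $f$ norm $u=y/\sigma$. Interchanging $a$ and $b$ if necessary, we have $\sigma'=f(a)\in[\sigma,1]$. The vector $h=a-\sigma'u$ lies in $\ker f$, and
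$$\|h\|\ge\|a-y\|-(\sigma'-\sigma)\ge t/4.$$
The function $\tau\mapsto\|u+\tau h\|$ is nondecreasing for $\tau\ge0$. So (4.6) gives
$$1\ge\|a\|=\sigma'\|u+h/\sigma'\|\ge\sigma'(1+\epsilon t^2/16).$$
Therefore $1-\sigma\ge1-\sigma'\ge\epsilon t^2/32$, and (3.2) holds with $c=\epsilon/32$.

(c) In a strictly convex plane, every line through $0$ has the form $\ker f$, where $f$ norms some unit vector $u$. The projection onto it is $x\mapsto x-f(x)u$, which has norm at most $2$. Since $\lambda(X)=\infty$, it follows that $\dim X\ge3$. Fix a three-dimensional subspace $E'\subset X$.

For each $n$ there are a line $L=\mathbb Rw$, $\|w\|=1$, and points $x,x'$ whose projections $z=P_L(x)$ and $z'=P_L(x')$ satisfy
$$\|z-z'\|>n\|x-x'\|.$$
By homogeneity we may take $\|x\|,\|x'\|\le1/n$, and then $\|z\|,\|z'\|\le2/n$. By the Hahn–Banach theorem there are functionals $f,f'$ of norm at most $1$ that vanish on $L$ and satisfy $f(x)=\|x-z\|$ and $f'(x')=\|x'-z'\|$.

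Choose a unit vector $v\in E'\cap\ker f\cap\ker f'$, and put
$$Q_n=\mathbb Rv+\{\tau w:|\tau|\le2/n\}.$$
This convex set is a perturbed cylinder of size $2/n$ and axis $v$, with $\mu(Q_n)=0$. It contains $z$ and $z'$ and lies in $\ker f\cap\ker f'$. Hence $z\in\Pi_{Q_n}(x)$ and $z'\in\Pi_{Q_n}(x')$. By (4.1), the projection onto the set $S$ of Lemma 4.2 has unbounded difference quotients in every neighborhood of $0$. □

## 5. Examples and comparison with earlier results.

We first describe the spaces in part (c) of Theorem 3.1 up to isomorphism.

**COROLLARY 5.1.** *Statement* (L) *with $m=2$ holds for some equivalent norm on $X$ if and only if $X$ is isomorphic to a Hilbert space.*

*Proof.* A Hilbert norm is 2-uniformly convex and has $\lambda(X)=1$. Conversely, suppose that (L) holds. Then $X$ is reflexive. The projection onto any closed subspace is homogeneous and Lipschitz near $0$, so it is a Lipschitz retraction. A reflexive subspace that is a Lipschitz retract is complemented [14], and a Banach space all of whose closed subspaces are complemented is isomorphic to a Hilbert space [15]. □

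**COROLLARY 5.2.** *Let $1<p<\infty$ and $1<m\le2$. In $\ell_p$,* (E) *holds if and only if $p\le m$. In $L_p[0,1]$,* (E) *holds if and only if $p\le2=m$. In both spaces,* (U) *holds if and only if $p\le2=m$, and* (L) *holds if and only if $p=m=2$.*

*Proof.* If $h_k\to0$ weakly in $\ell_p$, then $\|u+h_k\|^p-\|h_k\|^p\to\|u\|^p$. Thus $\ell_p$ has $(A_m)$ exactly when $p\le m$. Both spaces are 2-uniformly convex exactly when $p\le2$ [8], and in that case they have $(A_2)$. The space $L_p[0,1]$ contains isometric copies of $\ell_p$ and $\ell_2$, so it can have $(A_m)$ only if $p\le m$ and $2\le m$. The last assertion follows from Corollary 5.1. □

The spaces $\ell_p$ and $L_p[0,1]$ have the same modulus of convexity [8]. Corollary 5.2 therefore shows that no condition on that modulus, such as those in [3] and [4], can characterize existence for $m<2$. For any $m\in(1,2]$, the computation made for $\ell_p$ also shows that the $\ell_m$-sum of the spaces $\ell_\infty^n$, $n\ge1$, has property $(A_m)$. So (E) holds in this space, although it has no equivalent uniformly convex norm.

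Next consider a constraint set $S=\{x:g(x)\in C\}$, as in [19, §2]. Here $g$ is a continuously differentiable mapping from $X$ into a Banach space, and $C$ is closed and convex. Suppose that $Dg$ is Hölder continuous of order $m-1$ near $x_0\in S$ and that
$$0\in\operatorname{int}\{g(x_0)+Dg(x_0)X-C\}.$$
By Robinson's stability theorem [18], $d_S(x)\le M\operatorname{dist}(g(x),C)$ for some $M$ and all $x$ near $x_0$. For $a,b\in S$ near $x_0$ it follows that
$$d_S\big(\tfrac12(a+b)\big)\le M\big\|g\big(\tfrac12(a+b)\big)-\tfrac12(g(a)+g(b))\big\|\le M'\|a-b\|^m.$$
By Lemma 2.2, $S$ is $O(m)$-convex at $x_0$. In $\ell_p$ with $1<p\le2$, Hölder continuity of $Dg$ of order $p-1$ is thus enough for nearest points to exist near $x_0$.

Finally we compare part (c) with the usual sufficient condition for Lipschitz continuity, namely that both the modulus of convexity and the modulus of smoothness are of power type 2. In that case the duality mapping $J$ is strongly monotone and Lipschitz [22]. For a line $L$ through $0$, put $y=x-P_L(x)$ and $y'=x'-P_L(x')$. Since $Jy-Jy'$ vanishes on $L$,
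$$c\|y-y'\|^2\le\langle Jy-Jy',x-x'\rangle\le M\|y-y'\|\,\|x-x'\|,$$
and so $\lambda(X)<\infty$. The condition on smoothness is not necessary. We saw in §4 that $\lambda(X)\le2$ in every strictly convex plane, and the following example covers higher dimensions.

Let $\mathcal H$ be a Hilbert space of dimension at least two, and let $X=\mathbb R\oplus\mathcal H$ with its Hilbert norm $|\cdot|$. For $1<p<2$, define an equivalent norm by
$$\|x\|^p=F(x)=|x|^p+|y|^p,\qquad x=(s,y).$$
The function $|x|^p$ is strongly convex on bounded sets, so (3.2) holds. On the other hand, $\|(1,\pm y)\|^p\ge1+|y|^p$ while $\|(1,0)\|=1$. Hence the modulus of smoothness is not of power type 2.

We show that $\lambda(X)<\infty$. At a point $u=(s,y)$ with $y\ne0$, and for $w=(w_0,w_1)$, the Hessian of $F$ satisfies
$$|D^2F(u)|\le2p|y|^{p-2},\qquad D^2F(u)(w,w)\ge p(p-1)\big(|u|^{p-2}|w|^2+|y|^{p-2}|w_1|^2\big).$$
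Suppose that $DF(u)w=0$. Then $|s||w_0|\le2|u||w_1|$. If $|s|\ge|y|$, this gives $|w|^2\le9|w_1|^2$. If $|s|<|y|$, then $|u|^{p-2}\ge\frac12|y|^{p-2}$. In either case
$$D^2F(u)(w,w)\ge\tfrac19p(p-1)|y|^{p-2}|w|^2.$$

Let $L=\mathbb Rw$ with $w\neq0$, and let $V$ be the span of $w$ and $(1,0)$. For $x\notin V$, the point $u=x-P_L(x)$ has $y\ne0$ and satisfies $DF(u)w=0$. The implicit function theorem gives
$$DP_L(x)h=\frac{D^2F(u)(w,h)}{D^2F(u)(w,w)}\,w,\qquad|DP_L(x)h|\le\frac{18}{p-1}|h|.$$
The mapping $P_L$ is continuous, the complement of $V$ is dense, and a segment with an endpoint outside $V$ meets $V$ at most once. Hence $P_L$ is Lipschitz on $X$, with a constant independent of $L$. By Theorem 3.1, all three conclusions of Shapiro's theorem hold in this space.
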